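# Optimal Inner Products for Sobolev-Mercer Expansions of Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sobolev-Mercer expansion diagonalises a symmetric kernel in $H^k$ instead of $L^2$. We determine how much any change of inner product can gain in the uniform norm. Let $\Theta\subset\mathbb R^d$ be a bounded Lipschitz domain and $r>d/4$ an integer. We consider the worst error after $m$ terms over the symmetric, possibly indefinite, kernels in the unit ball of $C^{r,r}$. Among all continuous inner products on $C^r(\overline\Theta)$, the optimal rate is
$$m^{1/2-2r/d}(\log m)^{\theta},$$
where $\theta=0,\frac12,1$ for $r<\frac d2$, $r=\frac d2$, $r>\frac d2$, respectively. One inner product achieves this rate for all $m$, and every inner product has an error of at least this order for some $m$ in each interval $[M,M^2]$. The rate is attained by $H^r$ in the first case and by $H^{d/2}$ in the third. In the second it is attained by a weighted Sobolev inner product, but by no $H^k$ of integer order. We also find the optimal rate when the inner product may depend on $m$, and we extend the results to derivatives. For $r<d/4$, every continuous inner product admits a kernel with unbounded partial sums.

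## 1. Introduction

The eigenfunction expansion of a symmetric kernel depends on the inner product in which the kernel is diagonalised. In Mercer's theorem [9], and in most of the work that followed it, this is the inner product of $L^2$. Rademacher [10] recently showed that Sobolev inner products yield uniform convergence, with error bounds, even for indefinite kernels. This turns the inner product into a parameter that can be optimised, and the present paper carries out that optimisation. We first recall the construction.

**Sobolev-Mercer expansions.** Let $h$ be a symmetric kernel in the Sobolev space $H^{k,k}(\Theta\times\Theta)$ of mixed order. The operator
$$[T_{h,k}f](y)=\langle h(\cdot,y),f\rangle_{H^k}\tag{1.1}$$
is self-adjoint and Hilbert-Schmidt on $H^k(\Theta)$. Its eigensystem, ordered by $|\lambda_1|\ge|\lambda_2|\ge\dots$, defines the partial sums
$$h_m(x,y)=\sum_{j\le m}\lambda_j\,e_j(x)\,e_j(y).\tag{1.2}$$
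If $k>d$ and $\Theta\times\Theta$ has the cone property, then $\|h-h_m\|_\infty\le C(\sum_{j>m}\lambda_j^2)^{1/2}$ by [10, Theorem 3.4].

**The choice of inner product.** A kernel of class $C^{r,r}$ has such an expansion for each $k\le r$. More generally, (1.1) and (1.2) make sense for every continuous inner product on $C^r(\overline\Theta)$, which need not be local, translation invariant or comparable to a Sobolev inner product. A strong norm keeps the eigenfunctions bounded but makes the eigenvalues decay slowly, and a weak norm does the opposite. We ask which inner product gives the smallest uniform error.

**Relevant literature.** For the $L^2$-expansion of indefinite kernels on an interval, Hammerstein [6] proved uniform convergence under a condition of Lipschitz type. Jeong and Townsend [7] discuss the failure of convergence for kernels that are merely continuous. Hackbusch [5] and, for positive definite kernels, Takhanov [12] derived uniform error bounds from Gagliardo-Nirenberg inequalities. Ali and Nouy [1] studied the $H^1$-error of the singular value decomposition, as well as decompositions in norms stronger than $L^2$. For low-rank approximation in $L^2$ under mixed smoothness, see Griebel, Harbrecht and Schneider [4] and the references there. Each of these works, like [10], analyses particular inner products. We are not aware of an earlier lower bound that holds for all inner products and exceeds the error of best low-rank approximation.

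**Contributions and outline.** We measure the error together with its derivatives of order at most $\ell<r$ in each variable, and put $\sigma=r-\ell$. The case $\ell=0$ is the uniform norm. For a bounded Lipschitz domain and $\sigma>d/4$, the optimal worst-case error over the symmetric kernels in the unit ball of $C^{r,r}$ is $m^{1/2-2\sigma/d}$ times the following factor.

| | $d/4<\sigma<d/2$ | $\sigma=d/2$ | $\sigma>d/2$ |
|---|---|---|---|
| one inner product for all $m$ | $1$ | $\sqrt{\log m}$ | $\log m$ |
| inner product chosen for the given $m$ | $1$ | $\log\log m$ | $1$ |

The lower bounds in the second row hold for every $m\ge3$. Those in the first row hold on logarithmic average over every interval $[M,M^2]$. Unrestricted approximation of rank $m$ achieves $O(m^{-2\sigma/d})$ (Remark 1), so every inner product loses at least a factor of order $\sqrt m$.

Section 3 proves the lower bounds (Theorem 3.5). They hold on any bounded domain, with constants independent of the inner product. They are almost realised by individual kernels, which gives divergent expansions for $\sigma<d/4$ (Corollary 3.6).

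Section 4 constructs inner products that attain all six entries (Theorem 4.2). For $\sigma>d/2$ we characterise the attainable error bounds $\varepsilon_m$, subject to $\sqrt m\,\varepsilon_m$ being non-increasing (Theorem 4.3). In the same range, an inner product with the optimal exponent for $\ell$ cannot also have it for a higher order $\ell'<r-d/4$ (Corollary 4.4).

Our extremal kernels are indefinite. We make no claim of optimality for the smaller class of positive definite kernels.

## 2. Preliminaries

Throughout, $\Theta\subset\mathbb R^d$ is a bounded domain and $0\le\ell<r$ are integers. We set
$$\sigma=r-\ell,\qquad \rho_m=m^{1/2-2\sigma/d},\qquad \theta=\begin{cases}0,&\sigma<d/2,\\ 1/2,&\sigma=d/2,\\ 1,&\sigma>d/2.\end{cases}$$
Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\Theta$ and $r$. All functions are real-valued.

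**Spaces of continuous functions.** As in [10], $f^{[\alpha]}$ and $\partial^{[\alpha,\beta]}h$ denote classical derivatives. The spaces $C^r=C^r(\overline\Theta)$ and $C^{r,r}=C^{r,r}(\overline\Theta\times\overline\Theta)$ consist of the functions for which these are uniformly continuous when $|\alpha|,|\beta|\le r$. We use the norms
$$\|f\|_{C^r}=\max_{|\alpha|\le r}\|f^{[\alpha]}\|_\infty,\qquad \|h\|_{C^{r,r}}=\max_{|\alpha|,|\beta|\le r}\|\partial^{[\alpha,\beta]}h\|_\infty .$$
Let $\mathcal K$ be the set of symmetric kernels with $\|h\|_{C^{r,r}}\le1$. We write $(f\otimes g)(x,y)=f(x)g(y)$. A kernel has *finite rank* if it is a finite sum of such products with $f,g\in C^r$.

**Operator theory.** The singular values $s_1\ge s_2\ge\dots$ of compact operators satisfy
$$s_{i+j-1}(AB)\le s_i(A)s_j(B),\qquad s_{j+\nu}(A)\le s_j(B)\ \text{ if }\operatorname{rank}(A-B)\le\nu.\tag{2.1}$$
By Auerbach's lemma, applied in the quotient space, a closed subspace of codimension $\nu$ in a Banach space is the range of a projection of norm at most $\nu+2$.

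**Admissible inner products.** An inner product on $C^r$ is *admissible* if
$$C_H:=\sup\{\|f\|_H\mid \|f\|_{C^r}\le1\}<\infty .$$
We denote both the inner product and the completion by $H$. For symmetric $h\in C^{r,r}$ we put $[T_hf](y)=\langle h(\cdot,y),f\rangle_H$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *The operator $T_h$ is compact and self-adjoint on $H$, and*
$$\|T_hf\|_{C^r}\le C_H\|h\|_{C^{r,r}}\|f\|_H.\tag{2.2}$$
*If $(\lambda_j,e_j)$ are its non-zero eigenvalues and orthonormal eigenfunctions, then $e_j\in C^r$, and $h(\cdot,y)=\sum_j\lambda_je_j(y)e_j$ in $H$ for every $y$.*

We order the $\lambda_j=\lambda_j(h)$ by decreasing modulus, append zeros if there are finitely many, and define $h_m$ by (1.2). The object of study is
$$E_m(H)=E_m^\ell(H)=\sup_{h\in\mathcal K}\|h-h_m\|_{C^{\ell,\ell}}\in(0,\infty].$$
If the ordered eigensystem is not unique, the supremum includes all choices. Our lower bounds do not depend on this convention, since they are realised by kernels whose non-zero eigenvalues have distinct moduli.

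Multiplying the inner product by a constant does not change $h_m$. We call $H$ *normalised* if $C_H=1$. In that case (2.2) gives $|\lambda_1(h)|\le1$ for $h\in\mathcal K$.

## 3. Universal Lower Bounds

In this section $H$ is an arbitrary normalised inner product. Its effect on eigenvalues and on eigenfunctions is measured by
$$b_m=\sup\{|\lambda_m(g)|\mid g\in\mathcal K\text{ of finite rank}\},$$
$$\omega(t)=\sup\{\|f\|_{C^\ell}\mid \|f\|_H\le1,\ \|f\|_{C^r}\le1/t\}.$$
We first bound the error from below in terms of these two quantities. We then show that they cannot both be small.

### 3.1. Kernels with a Large Remainder

The subspace $F$ in the next lemma is needed only for Corollary 3.6.

**Lemma 3.1.** *Let $F\subset C^r$ be a subspace of dimension $\nu<\infty$. There is $c_F>0$, depending only on $F$ and $H$, with the following property. For all $m\ge1$ and $0<t\le b_{m+2\nu+4}$, some $h\in\mathcal K$ of finite rank satisfies*
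$$\|h-h_m\|_{C^{\ell,\ell}}\ge c_F\,t\,\omega(t)^2 .$$
*Its non-zero eigenvalues have distinct moduli, and the corresponding eigenfunctions are orthogonal to $F$. For $F=\{0\}$ the constant is absolute.*

*Proof.* *Step 1 (Two functions).* Let $Y=C^r\cap F^\perp$ and fix $v\in Y$ with $\|v\|_H=1$. If $F=\{0\}$, normalisation allows us to take $\|v\|_{C^r}\le2$. We claim that some $f\in Y$ satisfies
$$\|f\|_H\le1,\qquad\|f\|_{C^r}\le1/t,\qquad\|f\|_{C^\ell}\ge c_F'\,\omega(t).$$
By definition, some $f_0\in C^r$ satisfies these inequalities with constant $1/2$. This settles the case $F=\{0\}$. Otherwise let $\Pi$ be the orthogonal projection onto $F$, and let $D$ be its norm from $H$ to $C^r$. Recall that $t\le1$. If $\omega(t)\ge4D$, take $f=(f_0-\Pi f_0)/(1+D)$. If $\omega(t)<4D$, take $f=v/\|v\|_{C^r}$.

*Step 2 (A kernel of rank at most two).* The functions $z_\pm=f\pm\|f\|_Hv$ are orthogonal. Hence
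$$q:=t\|f\|_H\,(f\otimes v+v\otimes f)=\tfrac t2\,z_+\otimes z_+-\tfrac t2\,z_-\otimes z_-$$
is an eigenfunction expansion. The first expression shows $\|q\|_{C^{r,r}}\le2\|v\|_{C^r}$.

Denote the two terms of the expansion by $q'$ and $q''$, where $q'$ belongs to an eigenvalue of largest modulus $\mu$. Then $0<\mu\le2t$, while $q''$ may vanish. One of $z_\pm$ has $C^\ell$-norm at least $\|f\|_{C^\ell}$. Since $q'=q-q''$, it follows that
$$\max\{\|q\|_{C^{\ell,\ell}},\|q''\|_{C^{\ell,\ell}}\}\ge\tfrac t4\|f\|_{C^\ell}^2.\tag{3.1}$$

*Step 3 (Moving these terms to position $m$).* The subspace $Z=\{u\in Y\mid u\perp f,\ u\perp v\}$ is closed and has codimension at most $\nu+2$ in $C^r$. Let $P$ be a projection onto $Z$ with $\|P\|\le\nu+4$. Choose $g_0\in\mathcal K$ of finite rank with $|\lambda_{m+2\nu+4}(g_0)|\ge t/2$, and apply $P$ to $g_0$ in both variables.

This increases the $C^{r,r}$-norm by a factor of at most $\|P\|^2$. It changes the associated operator by one of rank at most $2\nu+4$, so by (2.1) the $m$-th eigenvalue of the result has modulus at least $t/2$. Multiplying by a number in $(0,4]$, we obtain a symmetric kernel $g$ with eigenfunctions in $Z$ such that
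$$|\lambda_m(g)|=\mu,\qquad\|g\|_{C^{r,r}}\le4(\nu+4)^2 .$$

The eigensystem of $q\pm g$ is the union of those of $q$ and $\pm g$. As its first $m$ terms we may take either the first $m$ terms of $\pm g$, or the first $m-1$ of them followed by $q'$. The corresponding remainders are
$$q\pm(g-g_m)\qquad\text{and}\qquad q''\pm(g-g_{m-1}),$$
where the empty partial sum is zero. By the triangle inequality, one of these four has norm at least the maximum in (3.1).

Fix this sign and this ordering, and replace each non-zero $\lambda_j$ by $(1-j\eta)\lambda_j$. For small $\eta>0$ the moduli become distinct, and all norms change arbitrarily little. Dividing by $2\|v\|_{C^r}+4(\nu+4)^2+1$ gives $h$. ∎

### 3.2. The Profile of an Inner Product

Fix a closed cube $Q\subset\Theta$ with sides parallel to the axes. The function $\prod_{i\le d}(x_i(1-x_i))^{r+1}$ on $[0,1]^d$, extended by zero, is of class $C^r$. Transfer it by translation and dilation to each of the $N=2^{nd}$ dyadic subcubes of $Q$ of generation $n$, and multiply by $c_02^{-nr}$. For a suitable constant $c_0>0$, the resulting functions $\varphi_{n,1},\dots,\varphi_{n,N}$ satisfy
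$$\Big\|\sum_iy_i\varphi_{n,i}\Big\|_{C^r}\le\max_i|y_i|,\qquad \int_Q\Big|\partial_1^\ell\sum_iy_i\varphi_{n,i}\Big|^2dx=\frac{c_1\,4^{-n\sigma}}N\sum_iy_i^2\tag{3.2}$$
with $c_1>0$ independent of $n$.

Let $G_n$ be their Gram matrix in $H$, with eigenvalues $0<\gamma_1\le\dots\le\gamma_N$. The *profile* of $H$ is the sequence
$$\pi_n=N\gamma_{N/8},\qquad n\ge3 .$$
It does not depend on $\ell$. The trace of $G_n$ is the average of $\|\sum_i\pm\varphi_{n,i}\|_H^2$ over all signs, so it is at most one. Therefore $\pi_n\le2$. We also put
$$a_n=\frac{2^{n(d-2\sigma)}}{\pi_n}\ge\tfrac12\,2^{n(d-2\sigma)},\qquad S_L=\sum_{n=3}^La_n.\tag{3.3}$$

The upper part of the spectrum of $G_n$ produces kernels with many large eigenvalues. The construction uses Hadamard matrices, a familiar source of lower bounds for low-rank approximation (e.g., [8]).

**Lemma 3.2.** *If $n\ge3$ and $1\le m\le2^{nd}/2$, then $b_m\ge\pi_n/(4\sqrt m)$.*

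*Proof.* Let $K\le N$ be the power of two in $[2m,4m)$. Split $\{1,\dots,N\}$ into $K$ sets $I_a$ of equal size and put $\psi_a=\sum_{i\in I_a}\pm\varphi_{n,i}$, with signs to be chosen. The Gram matrix of the $\psi_a$ is $G=\frac NKU^\top G_nU$, where $U$ is the $N\times K$ matrix with entries $\pm\sqrt{K/N}$ for $i\in I_a$ and zero otherwise. The columns of $U$ are orthonormal.

Let $\Pi$ be the orthogonal projection onto the span of the first $N/8$ eigenvectors of $G_n$. Then $G_n\ge\frac{\pi_n}N(I-\Pi)$, and so
$$G\ge\frac{\pi_n}K\,(I-U^\top\Pi U).$$
The average of $UU^\top$ over all signs is $\frac KNI$. We may therefore choose the signs so that $\operatorname{tr}(U^\top\Pi U)\le K/8$. Then at most $K/4$ eigenvalues of $G$ are smaller than $\pi_n/(2K)$.

Let $A$ be the Sylvester-Hadamard matrix of order $K$. It is symmetric, has entries $\pm1$ and satisfies $A^2=KI$. The kernel $g=\sum_{a,b}A_{ab}\,\psi_a\otimes\psi_b$ belongs to $\mathcal K$, because the supports of the $\varphi_{n,i}$ do not overlap. Its non-zero eigenvalues are those of $G^{1/2}AG^{1/2}$.

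Raise the small eigenvalues of $G$ to $\pi_n/(2K)$. This changes $G^{1/2}AG^{1/2}$ by a matrix of rank at most $K/2$, and all singular values of the new matrix are at least $\pi_n/(2\sqrt K)$. By (2.1), $|\lambda_m(g)|\ge|\lambda_{K/2}(g)|\ge\pi_n/(2\sqrt K)$. ∎

The lower part of the spectrum produces functions with a high peak. The essential point is that the contributions of different generations add up, although nothing is known about the inner products between them. We obtain this from the standard comparison of a trace with a supremum norm (cf. [3]).

**Lemma 3.3.** *If $L\ge3$ and $0<t\le2^{-L\sigma}S_L^{-1/2}$, then $\omega(t)^2\ge cS_L$.*

*Proof.* Let $W$ be the span of all $\varphi_{n,i}$ with $3\le n\le L$. Choose an $H$-orthonormal basis $(f_j)$ of $W$ that diagonalises the form $\int_Q|\partial_1^\ell f|^2$, with eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$.

For $3\le n\le L$, the first $2^{nd}/8$ eigenvectors of $G_n$ define a subspace of $W$ of that dimension. By (3.2), the form is at least $c_14^{-n\sigma}\pi_n^{-1}\|f\|_H^2$ on this subspace. The min-max principle gives
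$$\mu_j\ge c_14^{-n\sigma}/\pi_n\qquad\text{for }2^{nd}/16<j\le2^{nd}/8 .$$
These ranges of $j$ are disjoint for different $n$. Hence
$$\int_Q\sum_j|\partial_1^\ell f_j(x)|^2\,dx=\sum_j\mu_j\ge\frac{c_1}{16}S_L ,$$
and the integrand is at least $cS_L$ at some point $x_0$. Normalising $\sum_j\partial_1^\ell f_j(x_0)f_j$, we find $u\in W$ with $\|u\|_H=1$ and $\|u\|_{C^\ell}^2\ge cS_L$.

On each cube of generation $L$, the function $u$ is a polynomial of degree at most $2r+2$ in each variable. Markov's inequality gives $\|u\|_{C^r}\le C2^{L\sigma}\|u\|_{C^\ell}$. Testing $\omega(t)$ with $\min\{1,(t\|u\|_{C^r})^{-1}\}\,u$ yields
$$\omega(t)^2\ge c\min\{S_L,\,4^{-L\sigma}t^{-2}\}=cS_L.\qquad∎$$

**Proposition 3.4.** *Let $F$ and $\nu$ be as in Lemma 3.1. Let $m\ge1$, $j\ge n\ge3$ and $L\ge3$, and suppose $2^{nd}\ge2(m+2\nu+4)$. Then a kernel $h$ of the kind described in Lemma 3.1 satisfies*
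$$\|h-h_m\|_{C^{\ell,\ell}}\ge c\,c_F\min\big\{2^{-nd/2}\pi_jS_L,\ 2^{-L\sigma}\sqrt{S_L}\big\}.\tag{3.4}$$

*Proof.* Put $t=\min\{2^{-nd/2}\pi_j/4,\ 2^{-L\sigma}S_L^{-1/2}\}$. Lemma 3.2 gives $t\le b_{m+2\nu+4}$, and Lemma 3.3 gives $\omega(t)^2\ge cS_L$. Now apply Lemma 3.1. ∎

### 3.3. Summation over the Scales

The inner product enters the minimum in (3.4) only through its profile. What remains is an extremal problem for sequences.

**Theorem 3.5 (Universal lower bound).** *Let $\Theta$ be a bounded domain. For every admissible inner product $H$ and all integers $m,M\ge3$:*

*(a) $E_m(H)\ge c\rho_m$. If $\sigma=d/2$, then $E_m(H)\ge c\rho_m\log\log m$.*

*(b) The errors at different ranks satisfy*
$$\sum_{M\le m\le M^2}\frac1m\cdot\frac{\rho_m}{E_m(H)}\le C(\log M)^{1-\theta}.$$

*In particular, every interval $[M,M^2]$ contains an $m$ with $E_m(H)\ge c\rho_m(\log m)^\theta$. The constants do not depend on $H$.*

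*Proof.* *Step 1 (Reduction).* We may assume that $H$ is normalised. All generation indices below are at least $3$. Dividing the minimum in (3.4) by $\rho_{2^{nd}}$ leads to
$$\Lambda_n=\sup_{j\ge n,\ L\ge3}\ \min\big\{2^{n(2\sigma-d)}\pi_jS_L,\ 2^{n(2\sigma-d/2)-L\sigma}\sqrt{S_L}\big\}.\tag{3.5}$$
Let $n(m)$ be the least $n\ge3$ with $2^{nd}\ge2(m+4)$. Then $2^{n(m)d}\asymp m$, and Proposition 3.4 with $F=\{0\}$ gives
$$E_m(H)\ge c\rho_m\Lambda_{n(m)}.\tag{3.6}$$
Taking $j=n$ in (3.5), we obtain for all $n$ and $L$
$$\frac1{\Lambda_n}\le\frac{a_n}{S_L}+\frac{2^{L\sigma-n(2\sigma-d/2)}}{\sqrt{S_L}}.\tag{3.7}$$

For each $n$, the sum of $1/m$ over all $m$ with $n(m)=n$ is at most $C$. Also $n(m)\asymp\log M$ for $M\le m\le M^2$. Thus (b) will follow from
$$\sum_{J/2\le n\le J}\frac1{\Lambda_n}\le CJ^{1-\theta},\qquad J\ge3.\tag{3.8}$$
The last assertion of the theorem follows from (b), because $\sum_{M\le m\le M^2}1/m\ge\log M$.

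*Step 2 (A single rank).* For $L=n$, (3.3) and (3.7) give $1/\Lambda_n\le1+\sqrt2$. This proves the first part of (a), and also (3.8) for $\sigma<d/2$.

Now let $\sigma=d/2$. Then $a_j=1/\pi_j\ge1/2$ and $S_L\ge L/6$. Take $L=n+\lfloor(\log_2n)/(4\sigma)\rfloor$. Some $j\in[n,L]$ satisfies $\pi_jS_L\ge L-n+1\ge c\log n$. The second entry of the minimum in (3.5) is at least $n^{-1/4}\sqrt{n/6}$. Hence $\Lambda_n\ge c\log n$, which completes (a).

*Step 3 (The case $\sigma>d/2$).* Here $\kappa=\sigma/(2\sigma-d/2)<1$. Sum (3.7) over $\kappa L\le n\le L$, with $L$ fixed. The first terms add up to at most one. Since $S_L\ge a_3\ge c$, the second terms are bounded by the geometric sequence $C2^{-(n-\kappa L)(2\sigma-d/2)}$. Therefore
$$\sum_{\kappa L\le n\le L}\frac1{\Lambda_n}\le C .$$
A bounded number of such ranges covers $[J/2,J]$, which proves (3.8).

*Step 4 (The case $\sigma=d/2$).* Now (3.7) reads
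$$\frac1{\Lambda_n}\le\frac{a_n}{S_L}+\frac{2^{(L-n)\sigma}}{\sqrt{S_L}} .$$
Call an index $n\le J$ *early* if $S_n\le2^{\sqrt J}$, and *late* otherwise. The early indices form an initial segment, and for them we take $L=n$. We have $a_n/S_n\le\log(S_n/S_{n-1})$ for $n>3$, and $S_n\ge n/6$. Hence
$$\sum_{n\text{ early}}\frac1{\Lambda_n}\le1+\log\big(2\cdot2^{\sqrt J}\big)+\sum_{n\le J}\sqrt{6/n}\le C\sqrt J .$$
If $L$ is late, summation over the window $L-\sqrt J/(2\sigma)\le n\le L$ gives
$$\sum_n\frac1{\Lambda_n}\le1+C\,2^{\sqrt J/2}S_L^{-1/2}\le C .$$
At most $C\sqrt J$ such windows cover the late indices. This proves (3.8). ∎

The kernel that realises $E_m(H)$ depends on $m$. At the cost of an arbitrarily slowly vanishing factor, a single kernel suffices.

**Corollary 3.6.** *Let $H$ be admissible and let $\eta_m>0$ tend to zero. Then some $h\in\mathcal K$ satisfies*
$$\|h-h_m\|_{C^{\ell,\ell}}\ge\eta_m\,\rho_m(\log m)^\theta$$
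*for infinitely many $m$. In particular, if $\sigma<d/4$, there is an $h\in\mathcal K$ whose partial sums are unbounded in $C^{\ell,\ell}$.*

*Proof.* Normalise $H$ and write $R_m=\eta_m\rho_m(\log m)^\theta$. We construct $h=\sum_i\delta_ih^{(i)}$ with $\delta_1=1/2$ and kernels $h^{(i)}\in\mathcal K$ of finite rank.

Suppose that $\delta_i$ and $h^{(1)},\dots,h^{(i-1)}$ have been chosen. Let $F$ be the span of the eigenfunctions of these kernels, and $\nu=\dim F$. By (3.8), $\Lambda_n\ge cn^\theta$ for infinitely many $n$. For large such $n$ and $m=2^{nd}/4$, Proposition 3.4 provides a kernel $h^{(i)}$, with eigenfunctions orthogonal to $F$, such that
$$\delta_i\|h^{(i)}-h_m^{(i)}\|_{C^{\ell,\ell}}\ge c\,c_F\,\delta_i\,\rho_m(\log m)^\theta\ge2R_{m+\nu}.$$
Choose $\delta_{i+1}>0$ smaller than $\delta_i/2$, than $R_{m+\nu}/2$, and than the moduli of all non-zero eigenvalues of $\delta_ih^{(i)}$.

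Then $h\in\mathcal K$, and its expansion runs through the blocks $\delta_ih^{(i)}$ one after another. With $m$ and $\nu$ from the $i$-th step,
$$h-h_{m+\nu}=\delta_i\big(h^{(i)}-h^{(i)}_m\big)+\sum_{j>i}\delta_jh^{(j)} .$$
The last sum has norm at most $2\delta_{i+1}\le R_{m+\nu}$, which proves the first assertion. If $\sigma<d/4$, then $\rho_m\to\infty$, and we take $\eta_m=\rho_m^{-1/2}$. ∎

## 4. Optimal Inner Products

From now on $\Theta$ is a bounded Lipschitz domain. We show that the bounds of Theorem 3.5 are attained when $\sigma>d/4$.

### 4.1. Weighted Sobolev Inner Products

By Stein's theorem [11, Chapter VI, Theorem 5], there is a linear extension operator that is bounded from $W^{k,p}(\Theta)$ to $W^{k,p}(\mathbb R^d)$ for all $k\in\mathbb N_0$ and $1\le p\le\infty$. After multiplication by a smooth cutoff, we regard it as an extension operator $\mathcal E$ to a large torus.

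Let $\Delta_0$ be the Fourier projection onto the frequency $\xi=0$. For $j\ge1$, let $\Delta_j$ be the projection onto the $\xi\in\mathbb Z^d$ with $2^{j-1}\le|\xi|_\infty<2^j$. For a non-increasing sequence $w=(w_j)_{j\ge0}$ in $(0,1]$, define
$$\langle f,g\rangle_w=\sum_{j\ge0}w_j\,4^{jr}\langle\Delta_j\mathcal Ef,\Delta_j\mathcal Eg\rangle_{L^2}.$$
This inner product is admissible, since $\|f\|_w\le C\|f\|_{H^r}\le C\|f\|_{C^r}$. For $w_j=4^{-j(r-s)}$ with $0\le s\le r$, its norm is equivalent to that of $H^s(\Theta)$; for fractional $s$ this follows by interpolation. In analogy with (3.3), put
$$\Sigma_L=\sum_{j=0}^L\frac{2^{j(d-2\sigma)}}{w_j},\qquad\Omega(t)=\inf_{L\ge0}\big(\Sigma_L+4^{-L\sigma}t^{-2}\big).$$

As in [5] and [12], the upper bound rests on an interpolation inequality. We apply it to spectral subspaces rather than to the remainder. For critical Sobolev norms it is a logarithmic inequality of the type introduced by Brezis and Gallouët [2].

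**Proposition 4.1.** *Let $H$ be an inner product on $C^r$ whose norm is equivalent to $\|\cdot\|_w$. Let $n\ge0$ and $t_i=2^{-i-nd/2}w_n$. Then*
$$E_m(H)\le C\sum_{i\ge0}t_i\,\Omega(t_i)\qquad\text{for all }m\ge3\cdot2^{nd}.\tag{4.1}$$
*The constant depends on the equivalence constants, but not otherwise on $w$. If the sum is finite, then for each $h\in\mathcal K$ the expansion and its term-wise derivatives with $|\alpha|,|\beta|\le\ell$ converge absolutely and uniformly.*

*Proof.* *Step 1 (Eigenvalues).* Let $h\in\mathcal K$ and $N=2^{nd}$. As $C^r$ is dense in $H^r(\Theta)$, the identity extends to a bounded operator $\iota\colon H^r(\Theta)\to H$. The conditions $\Delta_j\mathcal Ef=0$ for $j<n$ define a subspace of codimension less than $N$, on which $\|\iota f\|_H^2\le Cw_n\|f\|_{H^r}^2$. Thus $\iota$ is within $C\sqrt{w_n}$ of an operator of rank less than $N$.

By definition, $T_h=\iota\,T_{h,r}\,\iota^*$ with $T_{h,r}$ from (1.1). According to [10, Proposition 3.1],
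$$\|T_{h,r}\|_{HS}^2=\sum_{|\alpha|,|\beta|\le r}\|\partial^{[\alpha,\beta]}h\|_{L^2}^2\le C,$$
so $s_N(T_{h,r})\le CN^{-1/2}$. Removing the finite-rank parts of $\iota$ and $\iota^*$ and using (2.1), we obtain $|\lambda_j(h)|\le C_1t_0$ for $j\ge3N$.

*Step 2 (Interpolation).* Let $\chi\in C_c^\infty((-1,1)^d)$ be even, with values in $[0,1]$, and equal to one near the origin. Let $V_L$ be the Fourier multiplier with symbol $\chi(2^{-L}\xi)$. Jackson's inequality and the boundedness of $\mathcal E$ on $W^{r,\infty}$ give
$$\|f-V_L\mathcal Ef\|_{C^\ell}\le C2^{-L\sigma}\|f\|_{C^r}.\tag{4.2}$$
Two applications of the Cauchy-Schwarz inequality give
$$\|V_L\mathcal Ef\|_{C^\ell}\le C\sum_{j\le L}2^{j(\ell+d/2)}\|\Delta_j\mathcal Ef\|_{L^2}\le C\sqrt{\Sigma_L}\,\|f\|_w .$$
Hence, for all $L\ge0$,
$$\|f\|_{C^\ell}^2\le C\big(\Sigma_L\|f\|_H^2+4^{-L\sigma}\|f\|_{C^r}^2\big).\tag{4.3}$$

*Step 3 (Spectral blocks).* Let $I_i=\{j\mid C_1t_{i+1}<|\lambda_j|\le C_1t_i\}$. A unit vector $f$ in the span of $\{e_j\mid j\in I_i\}$ equals $T_hg$ with $\|g\|_H\le C/t_i$. By (2.2), $\|f\|_{C^r}\le C/t_i$, and by (4.3), $\|f\|_{C^\ell}^2\le C\,\Omega(t_i)$. Taking the supremum over such $f$ at a fixed point $x$, we get
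$$\sum_{j\in I_i}|e_j^{[\alpha]}(x)|^2\le C\,\Omega(t_i),\qquad|\alpha|\le\ell .$$
Consequently, for $|\alpha|,|\beta|\le\ell$ and all $x,y$,
$$\sum_{j\in I_i}\big|\lambda_j\,e_j^{[\alpha]}(x)\,e_j^{[\beta]}(y)\big|\le Ct_i\,\Omega(t_i).$$
By Step 1, the finite sets $I_i$ cover all $j>m$ with $\lambda_j\ne0$. If the sum in (4.1) is finite, the differentiated series therefore converge absolutely and uniformly, and their tails satisfy the stated bound.

It remains to identify the limit. For fixed $y$, the functions $(h-h_m)(\cdot,y)$ converge uniformly to some $u$. By Lemma 2.1 they tend to zero in $\|\cdot\|_w$. Since $\mathcal E$ is bounded on $L^2$, all Fourier coefficients of $\mathcal Eu$ vanish, and so $u=0$. ∎

Put $L_i=\lceil\sigma^{-1}\log_2(1/t_i)\rceil$. Since $\Sigma_L\ge1$, a convenient special case of (4.1) is
$$E_m(H)\le C\sum_{i\ge0}t_i\,\Sigma_{L_i}.\tag{4.4}$$

**Theorem 4.2 (Optimal inner products).** *Let $\Theta$ be a bounded Lipschitz domain and $\sigma>d/4$.*

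*(a) The bound $E_m(H)\le C\rho_m(\log m)^\theta$ holds for all $m\ge3$ if $H$ is*

- *the inner product of $H^r(\Theta)$, when $\sigma<d/2$;*
- *the inner product $\langle\cdot,\cdot\rangle_w$ with $w_j=2^{-\sqrt j}$, when $\sigma=d/2$;*
- *the inner product of $H^{\ell+d/2}(\Theta)$, when $\sigma>d/2$.*

*(b) For all $m\ge3$, with the infimum taken over all admissible inner products,*
$$\inf_HE_m(H)\asymp\begin{cases}\rho_m,&\sigma\ne d/2,\\ \rho_m\log\log m,&\sigma=d/2.\end{cases}$$

*Proof.* Let $n$ be the largest integer with $3\cdot2^{nd}\le m$. Then $\rho_m\asymp2^{n(d/2-2\sigma)}$ and $\log m\asymp n+1$.

(a) For $\sigma<d/2$ we have $w_j=1$ and $\Sigma_L\le C2^{L(d-2\sigma)}$. Choosing $2^{Ld}\asymp t^{-2}$ gives $t\,\Omega(t)\le Ct^{4\sigma/d-1}$ for $t\le1$. The exponent is positive, so (4.1) is at most $Ct_0^{4\sigma/d-1}\le C\rho_m$.

For $\sigma>d/2$ we have $w_j=2^{-j(2\sigma-d)}$. Then $\Sigma_L=L+1$, $t_0\asymp\rho_m$ and $L_i\le C(n+i+1)$. So (4.4) is at most $C\rho_m(n+1)$.

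For $\sigma=d/2$ we have $\Sigma_L=\sum_{j\le L}2^{\sqrt j}\le C\sqrt{L+1}\,2^{\sqrt L}$. Since $\sigma\ge1$, we also have $L_i\le n+\sqrt n+i+1$, and hence $\sqrt{L_i}\le\sqrt n+1+\sqrt i$. Thus (4.4) is at most
$$C\,2^{-nd/2}\sum_{i\ge0}2^{-i+\sqrt i}\sqrt{n+i+1}\le C\rho_m\sqrt{n+1}.$$

(b) The lower bounds are Theorem 3.5(a). For $\sigma<d/2$ the upper bound is part (a).

For $\sigma>d/2$, take $w_j=1$ for $j<n$ and $w_j=2^{-n(2\sigma-d)}$ for $j\ge n$. Then $\Sigma_L\le C$ for all $L$, and $t_0\asymp\rho_m$. So (4.4) is at most $C\rho_m$.

For $\sigma=d/2$, take $w_j=1$ for $j<n$ and $w_j=1/(n+1)$ for $j\ge n$. Then $t_0\asymp\rho_m/(n+1)$ and $L_i\le n+\log_2(n+1)+i+1$, so
$$\Sigma_{L_i}\le(n+1)\big(\log_2(n+1)+i+3\big).$$
Hence (4.4) is at most $C\rho_m\log(n+2)$. ∎

**Remark 1 (Unrestricted low-rank approximation).** Let $R$ be the operator $f\mapsto f-V_L\mathcal Ef$ from (4.2). Applying $R$ in both variables of $h\in\mathcal K$ gives a kernel of $C^{\ell,\ell}$-norm at most $C4^{-L\sigma}$. It differs from $h$ by a kernel of rank at most $C2^{Ld}$. This classical blending construction has error $O(m^{-2\sigma/d})$ at rank $m$. The extra factor $\sqrt m$ in $\rho_m$ is therefore a cost of truncating an eigenfunction expansion, and is not forced by the rank.

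**Remark 2 (Required smoothness).** Let $\ell=0$ and $w_j=1$. The sum in (4.1) is finite for every $r>d/4$: this was shown above for $r<d/2$, and otherwise $\Sigma_L\le L+1$. So for kernels in $C^{k,k}$ on Lipschitz domains, the condition $k>d$ for uniform convergence in [10] can be relaxed to $k>d/4$. By Corollary 3.6, no admissible inner product works for $1\le k<d/4$. For $k=d/4$, Theorem 3.5 excludes any decay that is uniform over $\mathcal K$. We do not address individual kernels in that case.

### 4.2. Attainable Error Sequences

For $\sigma>d/2$, Theorem 3.5(b) says that accuracy at one rank must be paid for at others. Up to a monotonicity assumption, it is the only constraint.

**Theorem 4.3.** *Let $\Theta$ be a bounded Lipschitz domain and $\sigma>d/2$. Let $(\varepsilon_m)_{m\ge3}$ be positive, with $\sqrt m\,\varepsilon_m$ non-increasing. The following statements are equivalent:*

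*(i) Some admissible inner product satisfies $E_m(H)=O(\varepsilon_m)$.*

*(ii) The sequence satisfies*
$$\sup_{M\ge3}\ \sum_{M\le m\le M^2}\frac{\rho_m}{m\,\varepsilon_m}<\infty .$$

*Proof.* (i) $\Rightarrow$ (ii) follows from Theorem 3.5(b).

(ii) $\Rightarrow$ (i): In this proof constants may depend on $(\varepsilon_m)$. Put
$$m_n=3\cdot2^{(n+1)d},\qquad p_n=2^{n(d/2-2\sigma)}/\varepsilon_{m_n},\qquad P_n=\prod_{j<n}(1+p_j).$$
After rescaling $(\varepsilon_m)$ we may assume $p_0=1$.

Since $\varepsilon_m$ decreases, $p_n\le C\sum_{m_n\le m<m_{n+1}}\rho_m/(m\varepsilon_m)$. As $m_{2n+1}\le m_n^2$, condition (ii) gives $\sum_{j=n}^{2n}p_j\le C$, and hence $P_{2n+1}\le CP_n$. Iterating this, we find $\gamma>0$ such that
$$P_L\le C\Big(\frac{L+1}{n+1}\Big)^{\gamma}P_n\qquad\text{for }L\ge n\ge0.\tag{4.5}$$

Define $w_n=2^{nd/2}\varepsilon_{m_n}/P_n$. This sequence is non-increasing, and $w_0=1$. Moreover,
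$$2^{n(d-2\sigma)}/w_n=p_nP_n=P_{n+1}-P_n ,$$
so $\Sigma_L\le P_{L+1}$.

We apply (4.4) to $\langle\cdot,\cdot\rangle_w$ at level $n$. Here
$$t_0=\varepsilon_{m_n}/P_n\ge2^{n(d/2-2\sigma)}/P_{n+1}.$$
By (4.5), $P_{n+1}$ grows at most polynomially, so $L_i\le C(n+i+1)$. A second use of (4.5) gives $\Sigma_{L_i}\le C(i+1)^\gamma P_n$. For $3\cdot2^{nd}\le m\le m_n$ we conclude that
$$E_m(H)\le Ct_0P_n=C\varepsilon_{m_n}\le C\varepsilon_m.\qquad∎$$

### 4.3. Consequences for Sobolev-Mercer Expansions

For $\sigma>d/4$, we say that $H$ *has the optimal exponent for $\ell$* if $E_m^\ell(H)\le m^{1/2-2\sigma/d+o(1)}$. This property determines the exponential decay rate of the profile, which does not depend on $\ell$.

**Corollary 4.4.** *Let $\sigma=r-\ell>d/4$.*

*(a) If $\sigma>d/2$ and $\ell<\ell'<r-d/4$, then no admissible inner product has the optimal exponent for both $\ell$ and $\ell'$.*

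*(b) For an integer $0\le k\le r$, the inner product of $H^k(\Theta)$ has the optimal exponent for $\ell$ if and only if $k=\min\{r,\ell+d/2\}$.*

*(c) If $\sigma=d/2$, then $E_m(H^r)\ge c\rho_m\log m$. Hence no $H^k$ of integer order attains the optimal rate $\rho_m\sqrt{\log m}$.*

*Proof.* For normalised $H$, let $\tau=\liminf_nn^{-1}\log_2(1/\pi_n)\in[0,\infty]$. We claim that the optimal exponent for $\ell$ forces
$$\tau=\max\{2\sigma-d,0\}.\tag{4.6}$$
Indeed, (3.6) then gives $\Lambda_n\le2^{o(n)}$. For $L=3$ the second term in (3.7) is exponentially small in $n$. Hence $a_n\ge2^{-o(n)}$, that is, $\tau\ge2\sigma-d$.

Suppose that $\tau>\max\{2\sigma-d,0\}$, and put
$$\zeta=\tau+d-2\sigma=\liminf_nn^{-1}\log_2a_n>0 .$$
If $\zeta=\infty$, letting $L\to\infty$ in (3.7) gives $\Lambda_n=\infty$, which is impossible. Otherwise, take a subsequence along which $a_n=2^{\zeta n+o(n)}$, and put $L=\lfloor\kappa n\rfloor$ with $\kappa>1$. As $S_L\ge a_L\ge2^{\kappa\zeta n-o(n)}$, the two terms in (3.7) are at most
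$$2^{-(\kappa-1)\zeta n+o(n)}\qquad\text{and}\qquad2^{-(2\sigma-d/2-\kappa\sigma+\kappa\zeta/2)n+o(n)} .$$
At $\kappa=1$ the last bracket equals $\tau/2>0$. For $\kappa$ close to one, both terms are therefore exponentially small. This contradicts $\Lambda_n\le2^{o(n)}$ and proves (4.6).

(a) The right-hand side of (4.6) takes different values for $\ell$ and $\ell'$.

(b) In $H^k(\Theta)$ the $\varphi_{n,i}$ of one generation are orthogonal, and $\pi_n\asymp4^{-n(r-k)}$. So $\tau=2(r-k)$, and (4.6) gives necessity. Sufficiency follows from Theorem 4.2(a) if $\sigma\ne d/2$. If $\sigma=d/2$, it follows from (4.4) with $w_j=1$ and $\Sigma_L=L+1$.

(c) Here $a_n\asymp1$. Taking $L=\lfloor n/2\rfloor$ in (3.7) for $n\ge6$ gives $\Lambda_n\ge cn$. Now use (3.6), Theorem 3.5(a) for small $m$, and part (b). ∎

**Example 1.** Let $\Theta=(0,1)$, $r=1$ and $\ell=0$. This is the smoothness class in which [10] compares the $L^2$- and $H^1$-expansions of one positive definite kernel. We compare their worst cases over $\mathcal K$.

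For $H^1$ we have $\pi_n\asymp1$ and bounded $\Sigma_L$. Proposition 3.4 with $L=3$ and (4.4) give $E_m\asymp m^{-1/2}$.

For $L^2$ we have $\pi_n\asymp4^{-n}$ and $S_L\asymp\Sigma_L\asymp2^L$. Proposition 3.4 with $2^L\asymp m^{5/3}$ gives $E_m\ge cm^{-5/6}$. The matching upper bound follows from (4.1), because $\Omega(t)\le Ct^{-2/3}$ and $t_0\asymp m^{-5/2}$.

Together with Theorem 4.2 and Remark 1, this gives the following comparison.

| Approximation of rank $m$ | Worst uniform error on $\mathcal K$ |
|---|---|
| $H^1$-expansion | $\asymp m^{-1/2}$ |
| $L^2$-expansion | $\asymp m^{-5/6}$ |
| $H^{1/2}$-expansion | $O(m^{-3/2}\log m)$ |
| best inner product for the given $m$ | $\asymp m^{-3/2}$ |
| unrestricted | $O(m^{-2})$ |

By Theorem 3.5, no single admissible inner product achieves $o(m^{-3/2}\log m)$.

## Appendix A. Proof of Lemma 2.1

The map $y\mapsto h(\cdot,y)$ from $\Theta$ to $C^r$ has the uniformly continuous derivatives $\partial^{[0,\beta]}h(\cdot,y)$ for $|\beta|\le r$. Therefore
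$$[T_hf]^{[\beta]}(y)=\langle\partial^{[0,\beta]}h(\cdot,y),f\rangle_H .$$
This gives (2.2). It also shows that these derivatives are equicontinuous as $f$ ranges over the unit ball of $H$. By the Arzelà-Ascoli theorem, $T_h$ is compact from $H$ to $C^r$, and hence on $H$.

For $f\in H$, the functional $\langle\cdot,f\rangle_H$ is bounded on $C^r$. By the Hahn-Banach and Riesz theorems it has the form $u\mapsto\sum_{|\alpha|\le r}\int u^{[\alpha]}\,d\mu_{f,\alpha}$, with finite signed measures on $\overline\Theta$. Thus
$$\langle T_hf,g\rangle_H=\sum_{|\alpha|,|\beta|\le r}\iint\partial^{[\alpha,\beta]}h(x,y)\,d\mu_{f,\alpha}(x)\,d\mu_{g,\beta}(y).$$
By Fubini's theorem and the symmetry of $h$, this is symmetric in $f$ and $g$.

Finally, $e_j=\lambda_j^{-1}T_he_j\in C^r$. The element $h(\cdot,y)$ is orthogonal to the null space of $T_h$, and $\langle h(\cdot,y),e_j\rangle_H=\lambda_je_j(y)$. The spectral theorem gives the expansion. ∎
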